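# Memory of Initial Opinions in Social Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exchange protocol of Sarwate and Javidi lets a network learn the histogram of its initial opinions from randomly sampled messages. We ask whether the estimates also forget who held which opinion. The answer depends on the arithmetic of the step sizes and on the sandpile group of the graph. With steps that are powers of two, forgetting is guaranteed exactly when the number of spanning trees is a power of two. On almost every graph, if the initial step is small, any single snapshot of the estimates then reveals every initial opinion. With steps $c/t$ the protocol does forget, under the usual gain condition. For a small initial step, the time this takes is, up to polynomial factors, the largest prime power that occurs as the order of an element of the sandpile group. This time can be exponential in the number of agents.

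## I. Introduction

In social sampling [1], each agent keeps an estimate of the network's opinion histogram and reports one random draw from it in each round. One version of the protocol, exchange with censoring, drives all estimates to the true histogram. Each estimate absorbs fresh sampling noise in every round, and the mean dynamics contract. It is therefore natural to expect that the network eventually retains the histogram and nothing else.

In this paper we test that expectation. Suppose an observer who heard none of the messages reads all the estimates at one late time. Can the observer distinguish two assignments of opinions with the same histogram? This asks whether the protocol mixes in total variation, and also whether its stored state is anonymous.

A round in which every agent speaks is a chip-firing move, so it preserves an element of a finite group whose order is the number $\tau$ of spanning trees. Reducing the step size erases only the part of this element that the new denominators can reach. We prove that this mechanism governs forgetting.

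- If the steps are powers of an integer $b$, forgetting is guaranteed exactly when every prime factor of $\tau$ divides $b$ (Theorem 2). Often the entire assignment can be recovered at all times (Theorem 1).
- If the steps are $c/t$, the protocol forgets. We determine the time required, on every connected graph, up to polynomial factors (Theorem 3).

The statements about remembering assume a small initial step. The statements about forgetting do not.

### Related work

Sarwate and Javidi [1] study almost sure and mean square convergence. Liu, He and Fang [2] prove asymptotic normality for social sampling. Such results cannot answer our question, since the estimates are discrete and laws with the same Gaussian limit can be mutually singular.

For contractive iterations with Gaussian noise, loss of memory is known as privacy amplification by iteration [3], [4]. We borrow its idea of absorbing a difference of states into later noise. Here the noise is discrete and depends on the state, and the difference must be absorbed exactly. Mironov [5] showed in another setting that gaps in the support of a noise distribution can destroy privacy.

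The sandpile group and its invariance under firing are classical [6]–[8]. Jerison, Levine and Pike [9] study mixing of a different chain, in which added chips move the group element. Our estimate for sums of unit fractions follows the Fourier method of Croot [10], Bloom [11], and Liu and Sawhney [12]. In particular, the use of shared small primes to identify nearby multiples comes from [12]. We need invariance under shifts in total variation, for a sparse set of denominators, and we prove that version in full.

## II. Model and Algorithms

Distributions are row vectors, $e_m$ is the $m$-th elementary row vector, and $\mathbf 1$ is the all-ones column. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\langle x\rangle$ for the distance from $x$ to the nearest integer.

### A. Problem setup

Let $G$ be a connected simple graph on $n\ge2$ nodes, with maximum degree $d$ and Laplacian $L$. The positive eigenvalues of $L$ lie in $[n^{-2},n]$. Let $\lambda$ be the smallest of them.

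An *assignment* is an $n\times M$ matrix $X$ whose $i$-th row is $e_m$ when node $i$ holds opinion $m$. Its histogram is $\Pi=\mathbf 1^\top X/n$. We discard opinions that nobody holds, so $M\le n$ and $\Pi_m\ge1/n$.

The clock starts at an integer $t_0\ge1$, with $Q(t_0)=X$. At time $t$, each node $i$ independently draws $Z_i(t)=e_m$ with probability $Q_{i,m}(t)$. It announces the draw if $Q_{i,m}(t)\ge d\,\delta(t)$, and is *silent* otherwise. The exchange rule of [1] is

$$Q(t+1)=Q(t)-\delta(t)L(t)Z(t),\tag{1}$$

where $L(t)$ is the Laplacian of the edges whose endpoints both speak. Rows remain distributions and column sums are conserved. Given the past, some node is silent at time $t$ with probability at most $nMd\,\delta(t)\le n^3\delta(t)$.

For a positive integer $c$ we consider two schedules:

- *Harmonic:* $\delta(t)=c/t$. In this case we put $b=1$.
- *Rounded, with integer base $b\ge2$:* $\delta(t)$ is the smallest integer power of $b$ that is at least $c/t$.

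Both satisfy $c/t\le\delta(t)\le bc/t$. Under a rounded schedule the entries of $Q(t)$ have $O(\log t)$ digits, so the protocol can be run exactly in fixed-point arithmetic.

For assignments $X,X'$ with the same histogram, let $\Delta_{X,X'}(T)$ be the total variation distance between the two laws of $Q(T)$. It is nonincreasing in $T$. The protocol *forgets* if $\Delta_{X,X'}(T)\to0$ for every such pair.

### B. Social sampling and chip-firing

Let $\mathbb Z_0^n$ be the integer vectors with zero sum. The *sandpile group* is $\mathcal S=\mathbb Z_0^n/L\mathbb Z^n$. Its order is the number $\tau\le n^n$ of spanning trees [8]. Let $\eta$ be its exponent, and let $P(G)$ be the largest prime power dividing $\eta$, with $P(G)=1$ for a tree. If $X$ and $X'$ have the same histogram, the columns of $X-X'$ define a class $[X-X']\in\mathcal S^M$.

**Lemma 1.** *Let $K$ be a positive integer with $K\delta(t)\in\mathbb Z$ for $t_0\le t<T$. Suppose runs from $X$ and $X'$ reach the same state at time $T$ with no silences. Then $X$ and $X'$ have the same histogram, and $K[X-X']=0$.*

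*Proof.* Subtracting the two instances of (1) gives

$$K(X-X')=L\sum_{t<T}K\delta(t)\,(Z(t)-Z'(t)),$$

and the sum is an integer matrix. ∎

We will also use the following fact. If $D$ has zero row and column sums, there is a unique $u$ with $Lu=D$ whose last row is zero. It has zero row sums, and

$$\|u\|\le 2n^3\|D\|,\qquad D\in\gamma\mathbb Z^{n\times M}\ \Longrightarrow\ u\in(\gamma/\eta)\mathbb Z^{n\times M}.\tag{2}$$

The first statement follows from $\lambda\ge n^{-2}$, and the second from $\eta\mathbb Z_0^n\subset L\mathbb Z^n$.

### C. Example networks

Three examples show the range of behavior. We verify them in Section III-E.

*1) Random graphs.* On a dense Erdős–Rényi graph, steps that are powers of two preserve the whole assignment forever.

*2) The $5\times5$ grid.* On the running example of [1], base $7$ preserves every assignment with no constant row or column. Base $330$ forgets all but the histogram.

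*3) A layered graph.* For $k\ge1$, take layers $V_0,\dots,V_k$ of two nodes each and a layer $V_{k+1}$ of three nodes. Join consecutive layers completely, and add a hub adjacent to everyone, so that $n=2k+6$. With steps $1/t$, this network learns the histogram in polynomial time but needs exponential time to forget.

## III. Analysis

The first condition is the usual one for a mean square error of order $1/t$. We assume it throughout.

**Condition 1 (Gain).** For some $\alpha\in(0,1/2]$, we have $c\lambda\ge\frac12+\alpha$.

The second is needed only to prove that information is retained.

**Condition 2 (Small initial step).** For some $\varepsilon\in(0,1/3)$ and some integer $2\le r\le n$,

$$t_0\ge2(bc)^2(8n^4/\varepsilon)^{2r+2}.$$

Theorems 2 and 3 need only $r=2$, for which this bound is polynomial. We have not optimized its exponent.

### A. Recovering the opinions

Call an assignment *$r$-dense* if every node is within distance $r$ of a holder of every opinion.

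**Lemma 2.** *Under Condition 2, a run from an $r$-dense assignment has no silences at any time, with probability at least $1-\varepsilon$.*

*Proof.* Put $\beta=\varepsilon/(4n^4)$, $h=(\beta/2)^r$ and $\omega^2=\sum_t\delta(t)^2\le2(bc)^2/t_0$. Then $\delta(t)\le\omega\le h\varepsilon/(8n^4)$. Define

$$\bar Q(t+1)=(I-\delta(t)L)\bar Q(t),$$
$$R(t+1)=(I-\delta(t)L)R(t)-\delta(t)L\,(Z(t)-Q(t)),$$

starting from $X$ and $0$. Up to and including the time of the first silence, $Q=\bar Q+R$. The columns of $R$ have zero sum, so

$$\mathbb E\|R(t+1)\|^2\le(1-\lambda\delta(t))\,\mathbb E\|R(t)\|^2+n^3\delta(t)^2.$$

Summing gives $\sum_t\delta(t)\,\mathbb E\|R(t)\|^2\le n^5\omega^2$.

Split the start of the run into $r$ consecutive blocks, each with total step size in $[\beta,2\beta]$. A silence occurs in these blocks with probability at most $2r\beta n^3\le\varepsilon/2$.

The matrices $I-\delta(t)L$ are stochastic. Their product over a block has diagonal entries at least $1-2d\beta\ge1/2$, and entries at least $\beta/2$ on edges. Hence every entry of $\bar Q$ is at least $h$ at all times after the blocks.

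Since $d\,\delta(t)\le h/2$, a first silence at such a time requires $\|R(t)\|>h/2$. It then has conditional probability at most $n^3\delta(t)$. By Markov's inequality, these times contribute at most $4n^8\omega^2/h^2\le\varepsilon/2$. ∎

Say that $Q(T)$ *reveals* $X$ if $X$ is the only assignment from which this state can be reached at time $T$ without silences. An observer who knows the graph and the schedule can then find $X$ from $Q(T)$ alone. Let $\tau_b$ be the largest divisor of $\tau$ whose prime factors all divide $b$.

**Theorem 1 (Recovery).** *Use the rounded schedule, assume Condition 2, and let $X$ be $r$-dense. Suppose that either*

*(a) $\lambda>2\tau_b$; or*

*(b) $G$ is a rectangular grid, $\tau_b=1$, and $X$ is not constant on any row or column of the grid.*

*Then with probability at least $1-\varepsilon$, the state $Q(T)$ reveals $X$ for every $T\ge t_0$.*

*Proof.* By Lemma 2 we may assume there are no silences. Suppose $X'\ne X$ can reach the same state without silences. By Lemma 1 a power of $b$ annihilates $[X-X']$, and hence so does $\tau_b$. A nonzero column $z\in\{0,\pm1\}^n$ of $X-X'$ therefore satisfies $\tau_bz=Lu$ for a nonconstant integer vector $u$.

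Let $U_+$ and $U_-$ be the sets where $u$ is largest and smallest. Each node $i$ of either set has at most $|(Lu)_i|\le\tau_b$ neighbors outside that set.

(a) The smaller of the two sets, $U$, has $|U|\le n/2$. Thus $\lambda|U|/2\le\mathbf 1_U^\top L\mathbf 1_U\le\tau_b|U|$, a contradiction.

(b) If three corners of a unit square lie outside $U_+$, so does the fourth. Hence every component of the complement of $U_+$ is a rectangle. Let $H$ be one that meets $U_-$.

Suppose $H$ spans neither the width nor the height of the grid. After reflecting, there is a row above it and a column to its left. The first node of $U_-\cap H$ in reading order then has both its upper and left neighbors outside $U_-$, which is impossible.

So $H$ is a full strip, bordered by a full row or column in $U_+$. On that line $z=1$, so $X$ is constant there, a contradiction. ∎

On a general graph, one pair of assignments will suffice.

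**Lemma 3.** *Assume Condition 2, and let $p^a>1$ be a prime power dividing $\eta$. There are assignments $X,X'$, differing by a swap of two opinions, such that $\Delta_{X,X'}(T)\ge1-2\varepsilon$ whenever the steps before $T$ have a common denominator not divisible by $p^a$.*

*Proof.* Let $X$ be a proper two-coloring of a spanning tree. The vectors $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$ over tree edges $ij$ generate $\mathbb Z_0^n$. One of them therefore has order in $\mathcal S$ divisible by $p^a$. Swap the opinions on that edge to obtain $X'$.

Both assignments are $2$-dense. By Lemma 1, the states they can reach at time $T$ without silences form disjoint sets. Now apply Lemma 2 to each. ∎

### B. Coupling two runs

From now on, $\kappa$ denotes a quantity at most $(bcnt_0)^C$, where $C$ depends only on $\alpha$. Its value may change from line to line. Let $Q,Q'$ be runs from assignments with the same histogram.

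**Lemma 4.** *For $t\ge t_0$,*

$$\mathbb E\|Q(t)-\mathbf 1\Pi\|^2\le\frac\kappa t,\qquad \Pr\Big(Q_{i,m}(s)<\frac1{2n}\text{ for some }i,m\text{ and }s\ge t\Big)\le\frac\kappa t .$$

*The two runs can be coupled so that $\mathbb E\|Q(t)-Q'(t)\|^2\le\kappa t^{-1-\alpha}$.*

*Proof.* The states are bounded, so it suffices to consider $t\ge\max(t_0,bcn)$. Replacing $L(t)$ by $L$ in (1) makes an error of norm at most $\kappa/t$. This error is nonzero with conditional probability at most $\kappa/t$.

Write $\mathbb E_t$ for expectation given the past, and put $V=Q-\mathbf 1\Pi$. Since $\mathbb E_tZ(t)=Q(t)$,

$$\mathbb E_t\|V(t+1)\|^2\le\Big(1-\frac{1+2\alpha}t\Big)\|V(t)\|^2+\frac\kappa{t^2}.\tag{3}$$

Next, couple the two draws at each node maximally, and put $D=Q-Q'$. Then $\mathbb E_t\|Z(t)-Z'(t)\|^2\le n\|D(t)\|$, so

$$\begin{aligned}\mathbb E_t\|D(t+1)\|^2&\le\Big(1-\frac{1+2\alpha}t\Big)\|D(t)\|^2+\frac{\kappa\|D(t)\|}{t^2}+\frac\kappa{t^3}\\&\le\Big(1-\frac{1+3\alpha/2}t\Big)\|D(t)\|^2+\frac\kappa{t^3}.\end{aligned}$$

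The last step is the arithmetic–geometric mean inequality. Both moment bounds follow by induction, using $(t+1)^{-\gamma}\ge t^{-\gamma}(1-\gamma/t)$ with $\gamma=1$ and $\gamma=1+\alpha$.

By (3), $\|V(s)\|^2+\sum_{j\ge s}\kappa/j^2$ is a nonnegative supermartingale. Its maximal inequality gives the probability bound. ∎

The next lemma allows us to prescribe the draws at a sparse set of times.

**Lemma 5.** *Let $\max(t_0,2bcn^2)\le T_1<T$, and let $A$ be a set of integers in $[T_1,T)$. Let $(q,q')$ be a coupling of $Q(T_1)$ and $Q'(T_1)$. Given $(q,q')$, let each of the arrays $(Z(s))_{s\in A}$ and $(Z'(s))_{s\in A}$ consist of independent rows with law $\Pi$. The two arrays may depend on each other. Put*

$$D(t)=q-q'-L\sum_{s\in A,\ s<t}\delta(s)\,(Z(s)-Z'(s)).$$

*If $\mathcal E$ is an event determined by these variables on which $D(T)=0$, then*

$$\Delta_{X,X'}(T)\le\Pr(\mathcal E^c)+\kappa\Big(\frac1{T_1}+\sum_{s\in A}\frac1s+\sum_{t=T_1}^{T-1}\mathbb E\big[\|D(t)\|^2;\mathcal E\big]\Big)^{1/2}.$$

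*Proof.* Let $\rho$ be Euclidean projection onto the distributions with all entries at least $1/(2n)$. If $\nu$ is such a distribution, then $\mathrm{KL}(\mu\|\nu)\le2n\|\mu-\nu\|^2$.

Define a reference chain, started from $q$, by $\hat Q(t+1)=\hat Q(t)-\delta(t)L\hat Z(t)$. The rows of $\hat Z(t)$ are drawn independently, from $\Pi$ if $t\in A$ and from $\rho(\hat Q_i(t))$ otherwise.

While all entries are at least $1/(2n)$, nobody is silent, and the true and reference kernels differ only at times in $A$. Consider the process that follows the true kernel until some entry is below $1/(2n)$, and the reference kernel afterwards. By Lemma 4, its path law is within $\kappa/T_1$ of the true one in total variation. Its relative entropy with respect to the reference law is at most

$$2n\sum_{s\in A}\mathbb E\|Q(s)-\mathbf 1\Pi\|^2\le\kappa\sum_{s\in A}\frac1s.$$

The same bounds hold for $q'$.

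It remains to compare the two reference chains. Condition on $q,q'$ and the two arrays, and use the arrays as the draws at times in $A$. If all other draws agree before time $t$, the states differ by $D(t)$. Since $\rho$ is $1$-Lipschitz, the two laws of the other draws have relative entropy at most $2n\sum_t\|D(t)\|^2$. On $\mathcal E$, equal draws give equal states at time $T$. Pinsker's and Jensen's inequalities finish the proof. ∎

Centering each array at $\mathbf 1\Pi$ shows that, for any fixed $A'\subset A$ and any coupling of the arrays,

$$\mathbb E\Big\|\sum_{s\in A'}\delta(s)\,(Z(s)-Z'(s))\Big\|^2\le4n\sum_{s\in A'}\delta(s)^2.\tag{4}$$

### C. Rounded step sizes

**Theorem 2.** *Use the rounded schedule with base $b$.*

*(a) If every prime factor of $\tau$ divides $b$, the protocol forgets, for every $t_0$.*

*(b) Otherwise, under Condition 2, some pair has $\Delta_{X,X'}(T)\ge1-2\varepsilon$ for all $T\ge t_0$.*

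*Proof.* Part (b) is Lemma 3, applied to a prime that divides $\tau$ but not $b$.

For (a), fix $j\ge1$ with $\eta\mid b^j$, and let $T_1\to\infty$ with everything else fixed. Take $(q,q')$ from Lemma 4, and put $\delta_*=b^{-j}\delta(T_1)$. The entries of $q-q'$ are multiples of $\delta(T_1)$. By (2), $q-q'=\delta_*Lv$ for an integer matrix $v$ with zero row sums and $\mathbb E\|v\|=O(T_1^{(1-\alpha)/2})$.

The step size equals $\delta_*$ on an interval of length $\Theta(T_1)$, which begins at a time in $(T_1,b^jT_1]$. Let $A$ consist of its first $\lceil T_1^{1-\alpha/2}\rceil$ times, and put $T=1+\max A$.

Each row of $\sum_{s\in A}Z(s)$ is multinomial. Shifting it by $e_m-e_M$ changes its law by $O(|A|^{-1/2})$ in total variation, as one sees by conditioning down to a binomial. We can therefore couple the arrays so that $\sum_{s\in A}(Z(s)-Z'(s))=v$, outside an event of probability $O(T_1^{-\alpha/4})$.

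By (4), $\mathbb E\|D(t)\|^2=O(T_1^{-1-\alpha/2})$ for all $t\in[T_1,T]$. Lemma 5 gives $\Delta_{X,X'}(T)=O(T_1^{-\alpha/4})$. ∎

### D. Harmonic step sizes

Harmonic steps never repeat, so we need a substitute for the multinomial estimate.

Fix $k\ge7$, and let $y\ge n$ be an integer that is sufficiently large in terms of $k$. Put $g=\lfloor y/(3k\log y)\rfloor$. By the prime number theorem, there are disjoint sets $\mathcal P_1,\dots,\mathcal P_k$, each of $g$ primes in $(y,2y]$. The product $W$ of all these primes satisfies $e^{y/4}\le W\le e^y$.

Let $y^k\le T\le e^{y/4}$, and let $\mathcal M$ be a nonempty set of at most $y$ integers in $[T/y^k,2T/y^k]$. Define

$$A=\{m\ell_1\cdots\ell_k:\ m\in\mathcal M,\ \ell_i\in\mathcal P_i\},\qquad N=W\operatorname{lcm}(\mathcal M).\tag{5}$$

Every element of $A$ divides $N$, and

$$A\subset(T,2^{k+1}T],\qquad y^{k-1}\le|A|\le|\mathcal M|\,y^k,\qquad y/4\le\log N\le y^2.$$

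**Lemma 6.** *Let $\Sigma=\sum_{s\in A}Z_s/s$, where the $Z_s$ are independent elementary vectors with law $\Pi$. For every $v\in N^{-1}\mathbb Z^M$ with zero sum,*

$$d_{\rm TV}(\Sigma,\Sigma+v)\le C_k\,n^2\big(T\|v\|/\sqrt{|A|}\big)^{1/2}.$$

*Proof.* We first show that

$$\sum_{s\in A}\langle h/s\rangle^2\ge y^3\qquad\text{for real }h\text{ with }T/2<|h|\le N/2.\tag{6}$$

Call $s$ *good* if $\langle h/s\rangle<1/(4y)$, and let $x_s$ be a multiple of $s$ nearest to $h$. Each $m\in\mathcal M$ gives a family of $g^k$ distinct elements of $A$. If some family has at least $g^{k-1}/(k+1)$ bad elements, the sum in (6) is at least $g^{k-1}/(16(k+1)y^2)\ge y^3$. Suppose that no family does.

Let $a\ell$ and $a\ell'$ be good members of one family that differ in a single prime. Then $x_{a\ell}$ and $x_{a\ell'}$ are multiples of $a$ at distance less than $a(\ell+\ell')/(4y)\le a$. Hence they are equal.

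Choose two members $s,s'$ of the family of $m$ independently and uniformly. Pass from $s$ to $s'$ by changing the primes one at a time. Each of the $k+1$ elements visited is uniform, so all are good with probability greater than $1-1/g$. Thus some good $s$ has $x_{s'}=x_s$ for more than a fraction $1-1/g$ of all $s'$. Call this common value $x(m)$.

Each prime $\ell\in\bigcup_i\mathcal P_i$ is used in exactly a fraction $1/g$ of the family. Hence $m\ell\mid x(m)$ for every $\ell$, and so $mW\mid x(m)$. Moreover,

$$|x(m)-h|<2^{k+1}T/(4y)\le T/2.$$

Since $W\ge T$, the integers $x(m)$ all coincide. Their value is a multiple of $N$ within $T/2$ of $h$, a contradiction. This proves (6).

By the triangle inequality, at the cost of a factor $n$, it suffices to treat $v=w(e_m-e_M)$ with $0\ne w\in N^{-1}\mathbb Z$. Put $\sigma=\sqrt{|A|}/T\le1$ and $\theta=|w|/\sigma$. We may assume $\theta\le1$.

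Since $\Pi_m,\Pi_M\ge1/n$, we can generate the $Z_s$ as follows. Independently declare each $s$ *free* with probability $2/n$. Draw a free $Z_s$ uniformly from $\{e_m,e_M\}$, and draw the others from the residual distribution.

Condition on the free set and on the other draws. It remains to compare the law $f$ of $\sum_{s\text{ free}}\xi_s/s$, where the $\xi_s$ are fair bits, with its shift $f_w$ by $w$. Averaging over the free set,

$$\mathbb E|\hat f(h)|^2=\prod_{s\in A}\Big(1-\frac2n\sin^2\frac{\pi h}s\Big)\le\exp\Big(-\frac8n\sum_{s\in A}\langle h/s\rangle^2\Big).$$

For $|h|\le T/2$ this is at most $\exp(-8\sigma^2h^2/(4^{k+1}n))$. For $T/2<|h|\le N/2$ it is at most $N^{-8}\le w^2/N$, by (6). Parseval's identity on $N^{-1}\mathbb Z$ gives

$$\mathbb E\|f-f_w\|_2^2=\frac1N\int_{-N/2}^{N/2}\mathbb E|\hat f(h)|^2\,|1-e^{2\pi ihw}|^2\,dh\le\frac{C_kn^{3/2}w^2}{N\sigma^3}.$$

Consider the interval of radius $2\sigma\theta^{-1/2}$ around the mean of $f$. It contains at most $6N\sigma\theta^{-1/2}$ points of $N^{-1}\mathbb Z$. By Chebyshev's inequality, $f$ and $f_w$ each put mass at most $\theta$ outside it. The Cauchy–Schwarz inequality now yields

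$$\mathbb E\|f-f_w\|_1\le2\theta+C_kn^{3/4}\theta^{3/4}\le C_kn\,\theta^{1/2}.\qquad∎$$

**Theorem 3 (Time to forget).** *Let $\delta(t)=c/t$ and $\varepsilon\in(0,1/3)$.*

*(a) There is a constant $C$, depending only on $\alpha$, such that for every $t_0$ and every pair with the same histogram,*

$$\Delta_{X,X'}(T)\le\varepsilon\qquad\text{for }T\ge P(G)\,(cnt_0/\varepsilon)^C.$$

*(b) Under Condition 2, some such pair satisfies*

$$\Delta_{X,X'}(T)\ge1-2\varepsilon\qquad\text{for }t_0\le T\le P(G).$$

*Proof.* Write $P=P(G)$. Part (b) is vacuous if $P=1$. Otherwise it follows from Lemma 3, since $P\nmid\operatorname{lcm}(1,\dots,T-1)$ when $T\le P$.

For (a) we use two windows of time. The first makes the difference between the runs exponentially small, while keeping control of its denominators. The runs can then share all their draws until the second window, which removes the difference exactly.

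*1) Parameters.* Let $k=\lceil4/\alpha\rceil$, and let $y$ be an integer exceeding a sufficiently large power of $cnt_0$. Set

$$T_1=y^{k+1},\qquad y_2=y^{k+2},\qquad T_2=cP\,y_2^{k+2}.$$

Since $P\le n^n$, we have $T_2\le e^{y/8}$. Take $(q,q')$ from Lemma 4 at time $T_1$. By (2), $q-q'=cLu$, where $u$ has zero row sums and $\mathbb E\|u\|^2\le\kappa T_1^{-1-\alpha}$. The entries of $u$ lie in $N_*^{-1}\mathbb Z$, where

$$N_*=c\,\eta\operatorname{lcm}(1,\dots,y_2).$$

*2) The first window.* Define $A_1,N_1$ by (5), with parameters $y$, $T_1$ and $\mathcal M=\{y\}$. Then $N_1\mid N_*$ and $N_1\ge e^{y/4}$.

Round the first $M-1$ columns of $u$ towards zero, to multiples of $1/N_1$. Choose the last column so that the row sums vanish. This gives $u=u_1+u_2$, where $u_1$ has entries in $N_1^{-1}\mathbb Z$, $u_2$ has entries in $N_*^{-1}\mathbb Z$, and

$$\|u_1\|\le\kappa\|u\|,\qquad\|u_2\|\le\kappa e^{-y/4}\le1/T_2.$$

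*3) The second window.* The integer $N_*$ has at most $y_2$ distinct prime factors, and every prime power dividing it is at most $cPy_2$. For each maximal prime power dividing $N_*$, choose a multiple in $[cPy_2^2,2cPy_2^2]$. Use these multiples as $\mathcal M$ in (5), with parameters $y_2$ and $T_2$. The resulting $A_2,N_2$ satisfy $N_*\mid N_2$.

*4) The coupling.* Given $(q,q')$, apply Lemma 6 independently to each node and each window. This couples the arrays on $A=A_1\cup A_2$ so that the event

$$\mathcal E=\Big\{\sum_{s\in A_j}\frac{Z(s)-Z'(s)}s=u_j\ \text{ for }j=1,2\Big\}$$

fails with probability at most $\kappa\sum_j\big(T_j\,\mathbb E\|u_j\|/\sqrt{|A_j|}\big)^{1/2}$. We have

$$\frac{T_1\mathbb E\|u_1\|}{\sqrt{|A_1|}}\le\kappa y^{1-\alpha(k+1)/2}\le\frac\kappa y,\qquad\frac{T_2\|u_2\|}{\sqrt{|A_2|}}\le\frac1y.$$

Hence $\Pr(\mathcal E^c)\le\kappa y^{-1/2}$. On $\mathcal E$ we have $D(T)=0$ for $T=2^{k+1}T_2+1$.

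*5) The error terms.* In both windows $|A_j|/T_j\le1/y$, so $\sum_{s\in A}1/s\le2/y$. For $t\le2^{k+1}T_1$, inequality (4) gives

$$\mathbb E\|D(t)\|^2\le\kappa\big(T_1^{-1-\alpha}+|A_1|/T_1^2\big).$$

For later $t$, on $\mathcal E$,

$$D(t)=cL\Big(u_2-\sum_{s\in A_2,\ s<t}\frac{Z(s)-Z'(s)}s\Big),$$

so $\mathbb E[\|D(t)\|^2;\mathcal E]\le\kappa|A_2|/T_2^2$. These bounds sum over $t<T$ to at most $\kappa/y$.

Lemma 5 now gives $\Delta_{X,X'}(T)\le\kappa y^{-1/2}$. Taking $y$ of order $(\kappa/\varepsilon)^2$ makes this at most $\varepsilon$, with $T\le P\,(cnt_0/\varepsilon)^C$. Monotonicity in $T$ completes the proof. ∎

### E. Example networks revisited

*1) Random graphs.* Fix $p\in(0,1)$ and let $G\sim G(n,p)$. Wood [13] proved that, for each fixed prime, the corresponding Sylow subgroup of $\mathcal S$ converges in distribution to a random finite group. Hence $\tau_b$ is bounded in probability for fixed $b$. Also $\lambda/n\to p$ in probability [14]. With probability tending to one the diameter is two, so every assignment is $2$-dense. Theorem 1(a) gives the following.

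**Corollary 1.** *Fix $b\ge2$. With probability tending to one, $G(n,p)$ has the following property. Under the rounded schedule and Condition 2 with $r=2$, a run from any assignment reveals that assignment at all times, with probability at least $1-\varepsilon$.*

*2) The $5\times5$ grid.* Here $\lambda=2-2\cos(\pi/5)$, so the gain $c=10$ used in [1] satisfies Condition 1. The number of spanning trees is

$$\tau=557568000=2^{12}\cdot3^2\cdot5^3\cdot11^2.$$

Theorem 1(b) applies with $b=7$ and $r=8$, while Theorem 2(a) applies with $b=330$.

*3) The layered graph.* Let $u$ equal $0$ at the hub, $2^{-j}$ on $V_j$ for $j\le k$, and $\frac23\cdot2^{-k}$ on $V_{k+1}$. Then $Lu$ equals $2$ on $V_0$, equals $-4$ at the hub, and vanishes elsewhere. Its order in $\mathcal S$ is the least common denominator of $u$, which is $3\cdot2^k$. Hence $P(G)\ge2^k$. The graph contains a spanning star, so $\lambda\ge1$ and we may take $c=1$. Lemma 4 and Theorem 3(b) give the following.

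**Corollary 2.** *On the layered graph, with $\delta(t)=1/t$ and a suitable $t_0=(n/\varepsilon)^{O(1)}$, the mean square error at time $T$ is at most $(n/\varepsilon)^{O(1)}/T$. Nevertheless, two assignments that differ by one swap have $\Delta_{X,X'}(T)\ge1-2\varepsilon$ for $t_0\le T\le2^{n/2-3}$.*

## IV. Discussion

The spectrum of the Laplacian controls how quickly social sampling learns the histogram. The sandpile group controls whether it forgets the individual opinions, and how long this takes. Two schedules that agree within a factor of two can have the same order of error, although one eventually erases the assignment and the other keeps all of it.

These results concern exact arithmetic and a snapshot of the whole network. Exactness is inexpensive for rounded schedules, whereas harmonic steps can require on the order of $T$ digits by time $T$. It would be useful to know how much a snapshot of only some of the agents reveals.

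Several other questions remain open. With a large initial step, early silences move the conserved class, and we do not know when they randomize it completely. We have not treated $c\lambda\le1/2$. Finally, Theorem 3 reduces the forgetting time on large grids and random graphs to the size of $P(G)$, an arithmetic question that we have not settled.

## References

[1] A. D. Sarwate and T. Javidi, "Distributed learning of distributions via social sampling," *IEEE Trans. Automat. Control*, vol. 60, pp. 34–45, 2015. arXiv:1305.4548.

[2] Q. Liu, X. He, and H. Fang, "Asymptotic properties of distributed social sampling algorithm," arXiv:1901.06162.

[3] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, "Privacy amplification by iteration," *Proc. FOCS*, 2018.

[4] J. M. Altschuler and K. Talwar, "Privacy of noisy stochastic gradient descent: More iterations without more privacy loss," *Proc. NeurIPS*, 2022.

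[5] I. Mironov, "On significance of the least significant bits for differential privacy," *Proc. ACM CCS*, 2012.

[6] D. Dhar, "Self-organized critical state of sandpile automaton models," *Phys. Rev. Lett.*, vol. 64, 1990.

[7] D. Dhar, P. Ruelle, S. Sen, and D.-N. Verma, "Algebraic aspects of abelian sandpile models," *J. Phys. A*, vol. 28, 1995.

[8] N. L. Biggs, "Chip-firing and the critical group of a graph," *J. Algebraic Combin.*, vol. 9, 1999.

[9] D. C. Jerison, L. Levine, and J. Pike, "Mixing time and eigenvalues of the abelian sandpile Markov chain," arXiv:1511.00666.

[10] E. S. Croot III, "On a coloring conjecture about unit fractions," *Ann. of Math.*, vol. 157, 2003.

[11] T. F. Bloom, "On a density conjecture about unit fractions," arXiv:2112.03726.

[12] Y. P. Liu and M. Sawhney, "On further questions regarding unit fractions," arXiv:2404.07113.

[13] M. M. Wood, "The distribution of sandpile groups of random graphs," *J. Amer. Math. Soc.*, vol. 30, 2017.

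[14] F. Juhász, "The asymptotic behaviour of Fiedler's algebraic connectivity for random graphs," *Discrete Math.*, vol. 96, 1991.
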